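\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\brv}{\mathsf{BRVal}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\M}{\bm{M}}

\title{Perturbing Rewards in Zero-Sum Stochastic Games:\\
Subexponential Algorithms and Superpolynomial Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much the perturbation of rewards can speed up best-response-based
algorithms in zero-sum partially-observable stochastic games with $n$ memoryless policies per
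player. We consider an oracle that perturbs the rewards of the responding player's
observation-action pairs and of the terminal states. We show that, for fixed accuracy,
$\exp(O(\sqrt{\log n\log\log n}))$ expected oracle calls and payoff queries approximate a Nash
equilibrium in every such game. Without perturbations, about $\sqrt n$ time is necessary.
We also show that, under worst-case tie-breaking, every algorithm that has only this access to
the game and lists its mixed strategies explicitly needs $\exp(\Omega((\log n)^{1/14}))$ time,
however it chooses the perturbations. Thus perturbing rewards cannot match the logarithmic
number of iterations obtained by perturbing every pure strategy. Finally, for independent
light-tailed noise on all transitions and least-index tie-breaking, we give a fully observable
game with $O(k^2)$ states where every meta-solver started from the least policies needs
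$2^k-1$ best responses with high probability.
\end{abstract}

\section{Introduction}

Algorithms such as \emph{Fictitious Play} (FP)~\citep{brown}, \emph{Double Oracle}
(DO)~\citep{mcmahan}, and \emph{Policy Space Response Oracles}~\citep{lanctot} approximate a
Nash equilibrium (NE) of a large zero-sum game by repeated calls to a \emph{best-response
oracle} (BRO). In a game with $n$ pure strategies, any algorithm restricted to a BRO and payoff
queries needs $\widetilde\Omega(\sqrt n)$ time in the worst case~\citep{hazan-koren}. This is
exponential in the description length $\log n$ of a strategy.

\citet{dh} showed that \emph{Stochastic Fictitious Play} (SFP) finds an $\varepsilon$-NE in
$O(\log n/\varepsilon^2)$ expected iterations if the oracle adds independent Gumbel noise to all
$n$ utilities. Such an oracle is too expensive for large games. For \emph{partially-observable
stochastic games} (POSGs), they therefore proposed to perturb the rewards inside the game and
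then call an ordinary BRO. They supported the proposal by experiments. It leaves a basic
question: do perturbed rewards always overcome the $\sqrt n$ barrier, and can they replace the
perturbation of all pure strategies?

We answer the first part positively and the second negatively. We work with memoryless policies
and an oracle that may add any real number to the reward of each observation-action pair of the
responding player and of each terminal state. So every entry of a policy has its own
perturbation. The difficulty is that this perturbation is collected only when the play reaches
the entry, which depends on the policies of both players.

First, we introduce \emph{Nested SFP}. For $1/n\le\varepsilon<1$, it finds an $\varepsilon$-NE
of every POSG with
\[
\exp\Big(O\big(\sqrt{\log n\cdot\log(\log n/\varepsilon)}\big)\Big)
\]
expected oracle calls and payoff queries (Theorem~\ref{th:upper}). This is $n^{o(1)}$ for fixed
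$\varepsilon$, regardless of the horizon, the hidden states, and the reach probabilities.

Second, we prove that a bound of this kind is unavoidable. If the game is accessed only through
the oracle and payoff queries, mixed strategies are explicit lists, and ties are broken in a
fixed worst-case order, then every randomized algorithm needs $\exp(\Omega((\log n)^{1/14}))$
time for any $\varepsilon<1/2$ (Theorem~\ref{th:lower}). The perturbations may be adaptive,
correlated, and arbitrarily large. Hence, for fixed accuracy, the complexity in this model is
$\exp((\log n)^{\Theta(1)})$, strictly between $\mathrm{polylog}\,n$ and $n^{\Omega(1)}$.

The games behind Theorem~\ref{th:lower} have many hidden states, and the theorem does not cover
perturbations that depend on them. We therefore treat separately the scheme that adds
independent noise to every transition of a small game. For light-tailed noise, including the
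uniform and Gumbel distributions at any scale, we give a fully observable game with $O(k^2)$
states where SFP, DO, and all other methods that mix previous responses need $2^k-1$ calls
(Theorem~\ref{th:iid}). Here we use the worst initialization and least-index tie-breaking, as
in the experiments of \citet{dh}.

\section{Related Work}

Random perturbations yield efficient no-regret learning when the loss is linear in a short
vector describing the strategy~\citep{kalai-vempala}. This covers explicit game trees and path
planning. For arbitrary losses, regret polynomial in $\log n$ is attainable if the oracle can
add a random linear function of the strategy's
description~\citep{syrgkanis,dudik,agarwal,suggala}. That noise is charged whether or not the
play uses the corresponding entry, so it is not a perturbation of rewards. Our lower bound
shows that the distinction matters. When every observation is reached with noticeable
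probability, the known technique does apply, and we record this in
Proposition~\ref{p:cover}.

\citet{zhang-sandholm} proved exponential lower bounds for unperturbed DO in POSGs. Their bounds
for the bigger-number games were extended to all meta-solvers in~\citep{interior}, again without
perturbations. Both of our hard games are built on the weak bigger-number game of
\citet{zhang-sandholm}. \citet{assos} bound the iterations of DO variants by combinatorial
dimensions of the game. \citet{baudin} study the convergence of smooth fictitious play in
stochastic games.

Subexponential bounds from an oracle for restricted subproblems are known in abstract
optimization~\citep{gaertner}, and the balance between branching and depth in Nested SFP is
reminiscent of the randomized reduction of \citet{chan}. Learning rates that increase with depth
were used for extensive-form games by \citet{liu}.

\section{Background}

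We write $[n]=\{1,\ldots,n\}$. In a zero-sum POSG with horizon $H$, the game has a hidden state.
In every step, both players receive an observation and choose an action, and the state changes,
possibly at random. After at most $H$ steps, the play ends in a terminal state labeled with a
number from $[0,1]$, which is the loss of the \emph{row player} and the reward of the
\emph{column player}.

Each player has $d$ observations and $A\ge2$ actions. A \emph{policy} is a map
$x\colon[d]\to[A]$, so there are $n=A^d$ policies. An observation may include the step number or
any part of the history, provided that this is counted in $d$. A \emph{mixed strategy} is a
distribution over policies, sampled once before the play. The expected losses form a matrix
$\M\in[0,1]^{n\times n}$. For mixed strategies $\bm p,\bm q$, put
\[
\brv_r(\bm q)=\min_x\M(x,\bm q),\qquad \brv_c(\bm p)=\max_y\M(\bm p,y),\qquad
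\gap(\bm p,\bm q)=\brv_c(\bm p)-\brv_r(\bm q).
\]
The pair is an \emph{$\varepsilon$-NE} if neither player gains more than $\varepsilon$ by
deviating. A pair with gap at most $\varepsilon$ is an $\varepsilon$-NE, and an $\varepsilon$-NE
has gap at most $2\varepsilon$.

A \emph{perturbation} $z$ assigns a real number to every observation-action pair of the
responding player and to every terminal state. For the row player, the perturbed \emph{cost} is
\[
\M_z(x,y)=\M(x,y)+E_{x,y}\Big[\sum_h z(o_h,a_h)+z(\text{terminal state})\Big],
\]
where $o_h,a_h$ are her observation and action in step $h$. Given $\bm q$ and $z$, the
\emph{reward-perturbed best-response oracle} (RBRO) returns a minimizer of $\M_z(\cdot,\bm q)$.
The column player's oracle is defined in the same way from her loss $1-\M$. Mixed strategies are
given as lists of policies with their probabilities. A \emph{payoff query} returns an entry
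$\M(x,y)$.

We use two standard tools. The first is the Gumbel-max trick~\citep{gumbel}: if $g_1,\ldots,g_B$
are independent Gumbel variables with location $0$ and scale $\beta$, then the index minimizing
$F_c-g_c$ equals $c$ with probability proportional to $e^{-F_c/\beta}$. The second is due to
\citet{hoeffding}.

\begin{lemma}\label{l:hoeffding}
If $X\in[0,1]$ and $\beta>0$, then $-\beta\ln E[e^{-X/\beta}]\ge E[X]-1/(8\beta)$. If $S$ is a
sum of $w$ independent variables with values in $[0,1]$ and $a>0$, then each of the events
$S\ge E[S]+a$ and $S\le E[S]-a$ has probability at most $e^{-2a^2/w}$.
\end{lemma}

\section{Nested Stochastic Fictitious Play}

There is one operation that an RBRO performs exactly, however small the reach probabilities are.
It can forbid actions.

\begin{lemma}\label{l:forbid}
Let $S_o\subseteq[A]$ be nonempty for each $o\in[d]$. One RBRO call yields a best response to
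$\bm q$ among the policies satisfying $x(o)\in S_o$ for all $o$.
\end{lemma}
\begin{proof}
Put $z(o,a)=1$ for $a\notin S_o$ and $z=0$ elsewhere. Let $\tilde x$ be the oracle's answer.
Obtain $x$ from it by replacing forbidden actions with allowed ones. The two policies play
identically until $\tilde x$ uses a forbidden action. So $\M(x,\bm q)-\M(\tilde x,\bm q)$ is at
most the probability of this event, and $\M(x,\bm q)\le\M_z(\tilde x,\bm q)$. For every allowed
policy $x'$, we have $\M_z(\tilde x,\bm q)\le\M_z(x',\bm q)=\M(x',\bm q)$.
\end{proof}

Encode each action by $\lceil\log_2A\rceil$ bits so that every code denotes an action. A policy
is then coded by $L=d\lceil\log_2A\rceil\le2\log_2n$ bits. Define
\[
\lambda=\lceil28L/\varepsilon\rceil,\quad r=\big\lceil\sqrt{L/\log_2\lambda}\,\big\rceil,\quad
b=\lceil L/r\rceil,\quad B=2^b,\quad \beta_i=\lambda^{r+1-i},\quad T=\lambda^{r+1}.
\]
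Pad the code to $rb\le2L$ bits and split it into $r$ blocks of $b$ bits. For a prefix $u$
consisting of whole blocks and the opponent's policies $y_1,\ldots,y_t$, let
\[
F_t(u)=\min_{x\text{ extends }u}\ \sum_{\tau=1}^t\M(x,y_\tau),\qquad F_0(u)=0.
\]
A prefix restricts the action at each observation separately. Hence, by Lemma~\ref{l:forbid},
computing $F_t(u)$ takes one RBRO call and $t$ payoff queries. The column player defines $F_t$
from $1-\M$.

\emph{Nested SFP} is shown in Algorithm~\ref{alg:nested}. It builds each response block by
block and perturbs only the $B$ values of the current block. Later blocks receive less noise, so
they adapt before the distribution of earlier blocks changes much.

\begin{algorithm}[t]
\caption{Nested Stochastic Fictitious Play}\label{alg:nested}
\begin{algorithmic}
\Require $\varepsilon\in(0,1)$; RBROs of both players; payoff queries
\Ensure $\varepsilon$-NE $\langle\bm p,\bm q\rangle$
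\Repeat
  \For{$t=1,\ldots,T$, independently for both players}
    \State $u\gets$ the empty prefix
    \For{$i=1,\ldots,r$}
      \State draw Gumbel variables $g_c$ with scale $\beta_i$ for $c\in\{0,1\}^b$
      \State append to $u$ the block $c$ minimizing $F_{t-1}(uc)-g_c$
    \EndFor
    \State $x_t$ (resp.\ $y_t$) $\gets$ the policy coded by $u$
  \EndFor
  \State $\bm p,\bm q\gets$ the empirical distributions of $x_1,\ldots,x_T$ and $y_1,\ldots,y_T$
\Until{$\gap(\bm p,\bm q)\le\varepsilon$}
\State\Return $\langle\bm p,\bm q\rangle$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every zero-sum POSG with $n$ memoryless policies per player and every
$\varepsilon\in(0,1)$, Nested SFP finds an $\varepsilon$-NE with
$O\big(\lambda^3\,4^{\sqrt{L\log_2\lambda}}\big)$ expected RBRO calls. For $\varepsilon\ge1/n$,
the expected number of calls and payoff queries is
$\exp\big(O(\sqrt{\log n\cdot\log(\log n/\varepsilon)})\big)$.
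\end{theorem}
\begin{proof}
We first bound the row player's regret against any sequence $y_1,\ldots,y_T$. Let $P_t(u)$ be
the probability, given the previous iterations, that her code in iteration $t$ starts with $u$.
Put $f_t(u)=F_t(u)-F_{t-1}(u)\in[0,1]$.

Let $u$ have $i-1$ blocks. By the Gumbel-max trick, the next block is $c$ with probability
$P_t(c\mid u)\propto e^{-F_{t-1}(uc)/\beta_i}$. Define
\[
D_t(u)=F_t(u)+\beta_i\ln\sum_c e^{-F_t(uc)/\beta_i}.
\]
Since $F_t(u)=\min_cF_t(uc)$, we have $0\le D_t(u)\le\beta_i\ln B$. Lemma~\ref{l:hoeffding}
gives
\begin{equation}\label{eq:step}
\sum_cP_t(c\mid u)f_t(uc)\le f_t(u)+D_{t-1}(u)-D_t(u)+\frac1{8\beta_i}.
\end{equation}
Moreover, $P_{t+1}(c\mid u)\ge e^{-1/\beta_i}P_t(c\mid u)$. Applying the corresponding
inequality to the first $i-1$ blocks, we obtain $P_{t+1}(u)\ge(1-\gamma_i)P_t(u)$, where
$\gamma_i=\sum_{j<i}1/\beta_j\le2/(\lambda\beta_i)$. Both $P_t$ and $P_{t+1}$ are distributions
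on the prefixes with $i-1$ blocks. Therefore
\[
\sum_u\big(P_{t+1}(u)-P_t(u)\big)_+=\sum_u\big(P_t(u)-P_{t+1}(u)\big)_+\le\gamma_i.
\]
Summation by parts now yields
\[
\sum_{t=1}^T\sum_uP_t(u)\big(D_{t-1}(u)-D_t(u)\big)\le(1+T\gamma_i)\beta_i\ln B
\le\frac{3T\ln B}{\lambda}.
\]
Multiply \eqref{eq:step} by $P_t(u)$ and sum over $u$, $t$, and $i$. The terms for intermediate
prefixes cancel. For a complete code $x$, we have $f_t(x)=\M(x,y_t)$, and for the empty prefix
the values $f_t$ sum to $\min_x\sum_t\M(x,y_t)$. As $r\ln B\le2L$,
\[
\sum_{t=1}^T\M(P_t,y_t)-\min_x\sum_{t=1}^T\M(x,y_t)\le\frac{6LT}\lambda+\frac T{4\lambda}
\le\frac{\varepsilon T}4.
\]
The same bound holds for the column player. Given the past, $x_t$ and $y_t$ are independent, so
$E[\M(P_t,y_t)]=E[\M(x_t,y_t)]$. Adding the two bounds gives
$E[\gap(\bm p,\bm q)]\le\varepsilon/2$. By Markov's inequality, each run succeeds with
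probability at least $1/2$.

A run makes at most $2TrB+2$ calls, including the termination test, and $T$ payoff queries per
call. Finally, $T\le\lambda^22^{\sqrt{L\log_2\lambda}}$, $B\le2^{1+\sqrt{L\log_2\lambda}}$, and
$r\le\lambda$. If $\varepsilon\ge1/n$, then $\log\lambda=O(L)$, which gives the second bound.
\end{proof}

\section{Independent Perturbations}

The simplest use of an RBRO is to run FP with fresh independent noise in every call. This works
if no observation can be avoided. The following proposition adapts the isolation argument of
\citet{mvv} and the stability analysis used by \citet{dudik}. Its proof is in the appendix.

\begin{proposition}\label{p:cover}
Suppose that, under every pair of policies, each observation of each player occurs with
probability at least $\rho>0$. Then FP with independent perturbations $z(o,a)$ uniform on
$[0,\varepsilon/(8H)]$ finds an $\varepsilon$-NE with probability at least $1/2$ in
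$\widetilde O(dAH/(\rho\varepsilon^2))$ iterations.
\end{proposition}

Without the assumption, the noise can work against the algorithm. A player profits from noise
whenever she has a choice, so she prefers plays with many choices. The next example uses this to
make her win by the smallest possible margin.

\begin{example}\label{ex:corridor}
The fully observable game $C_{k,\ell}$ has comparison states $c_1,\ldots,c_k$ and starts in
$c_1$. In $c_j$, both players choose a bit. If the bits are equal and $j<k$, the play proceeds
to $c_{j+1}$ through a corridor of $2\ell$ states. Each player controls $\ell$ of them and
chooses there between two parallel transitions to the next state. Equal bits in $c_k$ give a
draw, with loss $1/2$. If the bits differ, the player who chose $1$ wins. The play then enters
her winning track, a chain without choices that ends in her terminal state. From $c_j$, it
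enters $(k-j)(2\ell+1)$ transitions before the end. Thus all plays have the same length.
\end{example}

The \emph{index} of a policy is the $k$-bit number given by its choices in $c_1,\ldots,c_k$, most
significant bit first. The greater index wins. Up to scaling and duplicate strategies, this is
the game on which \citet{dh} observed a speed-up from perturbed rewards.

A \emph{population algorithm} starts with one policy of index $0$ per player. It asks for
responses only to mixtures of the policies obtained so far, and it outputs such mixtures. This
includes FP and DO with any meta-solver. Fix a random variable $\xi$. In each call, the
algorithm chooses $\mu,\sigma\in\mathbb R$, and every transition is perturbed by a fresh
independent copy of $\mu+\sigma\xi$. Terminal states may be perturbed arbitrarily. The oracle
returns a best response with the least index.

\begin{theorem}\label{th:iid}
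Let $\xi$ be nonconstant with $E[e^{\theta|\xi|}]<\infty$ for some $\theta>0$. There is
$\ell=O(k)$, with the constant depending on $\xi$, such that on $C_{k,\ell}$ every population
algorithm with the above oracle needs at least $2^k-1$ calls to find an $\varepsilon$-NE for
$\varepsilon<1/2$, with probability at least $1-2^{-k}$. The game has $O(k^2)$ states.
\end{theorem}
\begin{proof}
Suppose that all policies obtained in the first $t$ calls have index at most $t$, and consider
the next call. Let $x$ have index greater than $t+1$, and let $j$ be the first bit where its
index differs from $t+1$. Let $x'$ have index $t+1$, copy $x$ before $c_j$, and take the cheaper
transition in each of its corridor states after $c_j$.

An opponent $y$ that does not reach $c_j$ produces the same play against $x$ and $x'$.
Otherwise, as its index is at most $t$, it loses to $x$ in $c_j$ and to $x'$ in some $c_l$ with
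$l>j$. The two plays then merge on the winning track. Before that, they use equally many
distinct transitions. Put $a=(l-j)\ell$. After replacing $\xi$ by $-\xi$ if necessary, the cost
of $x$ minus the cost of $x'$ is $|\sigma|Z$. Here $Z$ is a sum of independent terms, of which
$a$ are distributed as $U=\xi''-\min(\xi,\xi')$ and at most $3a$ as $V=\xi-\xi'$. Note that $Z$
depends on $y$ and $j$ but not otherwise on $x$.

We have $E[U]>0$ and $E[V]=0$. So for a small $\theta>0$ there is $c>0$ with
$E[e^{-\theta U}]\,E[e^{-\theta V}]^3\le e^{-c}$. As $E[e^{-\theta V}]\ge1$, it follows that
$P(Z\le0)\le e^{-c\ell}$. If $Z>0$ for all $y$ and $j$, then $x'$ is always at least as good as
$x$, and the oracle returns an index at most $t+1$.

Over $2^k-2$ calls, this fails with probability at most $k4^ke^{-c\ell}$, which is at most
$2^{-k}$ for a suitable $\ell=O(k)$. Otherwise, a policy of index $2^k-1$ beats all policies
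obtained, and the gap is $1$.
\end{proof}

\section{Arbitrary Perturbations}

An algorithm that designs its perturbations solves $C_{k,\ell}$ at once by rewarding the action
$1$. In this section, we encode the bits so that no choice of perturbations helps.

\begin{theorem}\label{th:lower}
For every sufficiently large even $k$, there is a distribution over deterministic zero-sum POSGs
with two actions, three terminal states, $d=\log_2n=16k^{14}$ observations per player, and
horizon at most $d$, each equipped with a fixed tie-breaking order of the memoryless policies,
such that the following holds. Suppose that a randomized algorithm accesses the game only by
RBRO calls and payoff queries, makes at most $2^k-2$ RBRO calls, and names at most $2^{k^5}$
policies in its queries and output. Then it outputs an $\varepsilon$-NE with $\varepsilon<1/2$
with probability $o(1)$ as $k\to\infty$.
\end{theorem}

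The idea is as follows. A policy sets a bit of its index to $1$ by producing a secret word. Once
a player wins the comparison, her remaining bits are not read. She is instead examined on other
entries of her policy. The earlier she wins, the less freedom she has in the exam. We show that,
for any perturbation chosen without knowledge of the secrets, an early win is with high
probability no cheaper than a late one.

\subsection{The Game}

Put
\[
w=k^6,\qquad m=16kw,\qquad \Delta=\lceil k^{15/4}\rceil,\qquad N=(mw)^2.
\]
The play has $k$ \emph{stages} of $w$ steps. In step $s$ of stage $l$, each player observes a
\emph{cell} $(l,s,o)$ with $o\in[m]$ and answers with a bit. Thus $d=kwm=16k^{14}$. We write just
$o$ when the step is clear. A referee, whose hidden state is the history of the play, selects the
cells.

A \emph{route} is an element of $[m]^w$ and a \emph{word} is an element of $\{0,1\}^w$. Together
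they form a \emph{term} $e=((o_s,a_s))_{s\in[w]}$. A \emph{node} is a binary string of length at
most $k$ that ends with $1$. Its \emph{number} is the $k$-bit integer obtained by appending
zeros, so the nodes are numbered $1,\ldots,2^k-1$. Its \emph{ancestors} are the nodes that are
its proper prefixes.

The game $G$ is determined by the following independent uniformly random objects. There are $N$
\emph{common routes} $R_1,\ldots,R_N$. Each node $v$ has a \emph{key}, consisting of words
$\omega_{v,1},\ldots,\omega_{v,N}$ and an \emph{exam list} of $N$ terms. The terms
$(R_i,\omega_{v,i})$ for $i\in[N]$ form the \emph{entry list} of $v$.

A player influences her cells by sending plans. A \emph{plan} consists of a position $i\in[N]$
and a list of at most $k\Delta$ \emph{switches} $(s,o)$ with distinct steps $s$. For each player
and each step of each stage, the referee keeps a set of \emph{blocked} cells. It is initially
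empty and never has more than $k$ elements. Let $\nxt(o)$ be the first unblocked cell among
$o,o+1,\ldots$ in cyclic order. To \emph{follow} a route with a list of switches means to show
$\nxt(o)$ in step $s$, where $o$ is given by the switch for $s$ if there is one, and by the route
otherwise.

A \emph{message} consists of a flag, a \emph{main plan}, and a \emph{side plan} for each of the
stages $2,\ldots,k$. The number of messages is $K\le2(N(wm+1)^{k\Delta})^k=2^{o(w)}$. We fix a
decoding map as in the next lemma, which is proven in the appendix.

\begin{lemma}\label{l:dec}
There is a map $\dec$ from words to messages such that, starting from any word and any set of
$w/8$ steps, one can obtain every message by changing the word only in these steps.
\end{lemma}

Every policy has a \emph{main path}, which determines bits $b_1,\ldots,b_k$ and does not depend
on the opponent. The initial main plan has position $1$ and no switches. Stage $j$ proceeds as
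follows.
\begin{enumerate}
\item Let $i$ be the position of the current main plan. The referee follows $R_i$ with the
switches of this plan. The answers form a word $u$ and send the message $\dec(u)$.
\item Let $v=b_1\cdots b_{j-1}1$. If $u$ is within Hamming distance $w/4$ of $\omega_{v,i}$, then
$b_j=1$ and the policy \emph{enters} $v$. This defines its \emph{exam} at $v$. In each stage
$l>j$, the exam takes the term of the exam list of $v$ selected by the side plan for $l$. It
follows the route of this term with the first $j\Delta$ switches of that plan, using the present
blocked sets. The policy \emph{passes} if its answers agree with these terms in all unswitched
steps. After the exam is defined, the cells $\nxt(o_s)$ of its routes are blocked in all steps,
whether switched or not.
\item Otherwise $b_j=0$. If the flag is set, the policy \emph{resigns}. Then all its later bits
are $0$, no more messages are decoded, and each later stage follows the common route and the
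switches given by its side plan.
\item Unless the policy has resigned, the main plan of the message is used in stage $j+1$.
\end{enumerate}
The \emph{index} of the policy is the integer $b_1\cdots b_k$.

In a play, the referee leads both players along their main paths. If their bits first differ in
stage $j$, the player with $b_j=1$ spends the remaining stages in the exam defined in stage $j$
instead. The outcome is decided by the first stage where the bits differ or someone resigns. A
player gets grade $2$ if her bit in this stage is $1$ and she passes the exam, grade $1$ if her
bit is $0$ and she does not resign, and grade $0$ otherwise. The higher grade wins. If the grades
are equal, or there is no such stage, the play is a draw. The three terminal states have losses
$0$, $1/2$, and $1$. The oracle breaks ties by the least index and then lexicographically.

Finally, let $G_t$ be the same game in which nodes with numbers greater than $t$ cannot be
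entered. It does not depend on their keys, and all its policies have index at most $t$. A policy
with index at most $t$ in $G$ has the same main path and exams in $G$ and in $G_{t'}$ for every
$t'\ge t$.

\subsection{Typical Terms}

Let $\varphi=(\varphi_s)_{s\in[w]}$ be nonnegative functions on $[m]\times\{0,1\}$. For a term
$e$, let $\nu_e(\tau)$ count the steps with $\varphi_s(e_s)>\tau$. We call $e$
\emph{$\varphi$-typical} if, for all $\tau$, this count is within $\Delta/2$ of its expectation
for a uniformly random term. There are at most $2mw$ nonempty level sets. So, by
Lemma~\ref{l:hoeffding}, a random term fails to be typical with probability at most
\[
\eta=4mw\,e^{-\Delta^2/(2w)}=e^{-\Omega(k^{3/2})}.
\]
Let $S_\varphi(e,D)$ be the sum of the values $\varphi_s(e_s)$ without the $D$ largest ones. The
next lemma says that $\Delta$ additional switches outweigh any difference between typical terms,
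whatever the magnitudes of the values.

\begin{lemma}\label{l:trim}
If $e$ and $e'$ are $\varphi$-typical, then $S_\varphi(e',D+\Delta)\le S_\varphi(e,D)$.
\end{lemma}
\begin{proof}
We have $S_\varphi(e,D)=\int_0^\infty(\nu_e(\tau)-D)_+\,d\tau$ and
$\nu_{e'}(\tau)\le\nu_e(\tau)+\Delta$ for all $\tau$.
\end{proof}

The algorithm may know some of the lists, so we need a property that holds for all perturbations
at once. A list of terms is \emph{rich} if, for every $\varphi$, every choice of at most $4k$
forbidden cells per step, and every choice of one preferred action per cell, it contains a term
that is $\varphi$-typical, avoids the forbidden cells, and has a non-preferred action in at least
$w/4$ steps. The proof of the following lemma is in the appendix.

\begin{lemma}\label{l:rich}
With probability $1-o(1)$, all entry lists and exam lists are rich. In that case, some policy
beats every policy of index less than $2^k-1$.
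\end{lemma}

Now fix a perturbation $z$. The \emph{preferred} action at a cell is the one with the smaller
value of $z$, or $0$ in case of a tie. Let $v$ be a node of length $j$. Consider the blocked sets
of a stage $l\ge j$ after a policy has entered exactly the ancestors of $v$. They are determined
by the positions selected in the ancestors' exam lists, and not by the switches. So there are at
most $N^k$ possibilities for them. For each possibility, let $c_s$ be the least value of $z$ over
all unblocked cells and actions in step $s$, and define
\begin{equation}\label{eq:excess}
\varphi_s(o,a)=z(\nxt(o),a)-c_s,\qquad \psi_s(o,a)=\min_{a'}\varphi_s(o,a').
\end{equation}
We say that $z$ \emph{exposes} $v$ if one of the following holds for some possible blocked sets.
\begin{itemize}
\item For some main plan in stage $j$, with position $i$, the word of preferred actions at the
shown cells has distance less than $3w/8$ from $\omega_{v,i}$.
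\item For some stage $l>j$, a term in the exam list of $v$ is not $\varphi$-typical or not
$\psi$-typical.
\end{itemize}

\begin{lemma}\label{l:expose}
Fix $z$, the common routes, and all keys except that of $v$. Then $z$ exposes $v$ with
probability $e^{-\Omega(k^{3/2})}$.
\end{lemma}
\begin{proof}
The possible blocked sets, preferred words, and functions $\varphi,\psi$ are fixed. By
Lemma~\ref{l:hoeffding}, a random word is within distance $3w/8$ of a fixed word with probability
at most $e^{-w/32}$. There are at most $K$ main plans. The union bound gives
$N^k(Ke^{-w/32}+2kN\eta)$, where $N^k=e^{O(k\log k)}$ and $K=2^{o(w)}$.
\end{proof}

\subsection{The Lower Bound}

The following lemma is the core of the proof. It shows that the nodes beyond the next one are of
no use to the responding player.

\begin{lemma}\label{l:replace}
Suppose that all lists are rich, that $\bm q$ is supported on policies with index at most $t$ in
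$G$, and that $z$ exposes no node with number greater than $t+1$. Then for every policy $x$ there
is a policy $x'$ whose cost against $\bm q$ in $G_{t+1}$ is at most the cost of $x$ against
$\bm q$ in $G$.
\end{lemma}
\begin{proof}
If $x$ has index at most $t+1$ in $G$, take $x'=x$. Otherwise, let $v$ be the first node with
number greater than $t+1$ that $x$ enters, and let $j$ be its length. Call an opponent in the
support of $\bm q$ \emph{late} if its first $j-1$ bits agree with $v$, and \emph{early}
otherwise. Every opponent has a smaller index than $x$. So $x$ takes its exam at an ancestor of
$v$ against an early opponent, and at $v$ against a late one.

If no opponent is late, take $x'=x$ again. Otherwise, the integer $v_1\cdots v_{j-1}0\cdots0$ is
at most $t$, and the number of $v$ exceeds $t+1$. Hence the binary expansion of $t+1$ starts with
$v_1\cdots v_{j-1}0$ and has its last $1$ at a place $j^*>j$.

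We obtain $x'$ by changing $x$ in the stages $j,\ldots,k$. Call a cell \emph{free} if it is
unblocked after stage $j-1$. To \emph{correct} a cell means to set its action to the preferred
one. The exams at the ancestors of $v$ prescribe actions only at blocked cells. Thus correcting
free cells neither changes the outcome nor raises the cost against an early opponent.

In stage $j$, the word of $x$ is within distance $w/4$ of the secret word. As $v$ is not exposed,
it differs from the preferred word in at least $w/8$ steps. By Lemma~\ref{l:dec}, we can send any
message in stage $j$ by correcting some of these free cells. This does not raise the cost of the
stage. In $G_{t+1}$, the resulting bit is $b_j=0$.

For each stage $l>j$, take $c_s,\varphi,\psi$ from \eqref{eq:excess} for the blocked sets after
stage $j-1$. Let $o_s^*$ be a free cell attaining $c_s$, and correct it. The \emph{excess} of the
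stage is the sum of the perturbations collected in it minus $\sum_sc_s$. Let $e$ be the term that
the exam of $x$ at $v$ uses in this stage. It is $\varphi$-typical and $\psi$-typical. This exam
shows only free cells and switches at most $j\Delta$ steps. So its excess is at least
$S_\psi(e,j\Delta)$, and at least $S_\varphi(e,j\Delta)$ if $x$ passes. There are two cases.

\emph{Case 1: $x$ fails its exam at $v$.} We let $x'$ resign in stage $j$. For each stage $l>j$,
choose a $\psi$-typical term $e'$ from any entry list. The side plan selects its common route and
switches the $(j+1)\Delta$ steps with the largest values $\psi_s(e'_s)$ to $o_s^*$. Correct all
shown cells, which are free. The excess is $S_\psi(e',(j+1)\Delta)\le S_\psi(e,j\Delta)$ by
Lemma~\ref{l:trim}. A late opponent that resigns before stage $j$ loses to both $x$ and $x'$.
Against any other late opponent, stage $j$ decides, and both $x$ and $x'$ get grade $0$. So the
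terminal states agree.

\emph{Case 2: $x$ passes its exam at $v$.} Then $x$ beats every late opponent. We let $x'$ have
the first $j^*$ bits of $t+1$, without resigning, and pass the exams at all nodes that it enters
after stage $j$.

Consider a stage $l>j$. For each node that is a prefix of $t+1$ with length strictly between $j$
and $l$, we need a term from its exam list. If $l\le j^*$, we also need a \emph{main term}. We
take it from the entry list of the node formed by the first $l$ bits of $t+1$ if the $l$-th bit
is $1$, and from any entry list otherwise. Choose these terms one after another by richness. Each
is $\varphi$-typical and has at least $w/4$ non-preferred actions. In every step $s$, it avoids
the cells that are not free, the cells shown by the exams at the ancestors of $v$, the cell
$o_s^*$, and the cells of the terms chosen before. These are at most $3k+1$ cells.

Write the actions of the chosen terms into $x'$. The terms do not conflict, and early opponents
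never see their cells. The plan for a chosen term $e'$ switches the $(j+1)\Delta$ steps with the
largest values $\varphi_s(e'_s)$ to $o_s^*$. This is allowed for main plans and for exams at
nodes of length at least $j+1$. By the choice of the terms, neither a cell of $e'$ nor $o_s^*$ is
blocked when the plan is applied. Hence the excess is
\[
S_\varphi(e',(j+1)\Delta)\le S_\varphi(e,j\Delta).
\]

It remains to send these plans, with the flag unset. We have seen that this is possible in stage
$j$. In each stage $l$ with $j<l\le j^*$, the main term has at least $w/4-k\Delta\ge w/8$
unswitched non-preferred actions. By Lemma~\ref{l:dec}, correcting at most $w/8$ of them sends
the required message. This affects no other term and does not raise the cost. The resulting word
is within distance $k\Delta+w/8\le w/4$ of the word of the main term. So $b_l=1$ if the $l$-th
bit of $t+1$ is $1$. If that bit is $0$, the tested node has a number greater than $t+1$, and
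$b_l=0$ in $G_{t+1}$.

Let $y$ be a late opponent. Its index is less than $t+1$, so the bits of $x'$ and $y$ first
differ in a stage from $\{j+1,\ldots,j^*\}$, in favor of $x'$. In every stage $l>j$, the policy
$x'$ therefore follows one of the plans constructed above, and its excess is at most that of $x$.
It also wins, because either $y$ resigns earlier or $x'$ gets grade $2$. So the terminal states
agree.

In both cases, $x'$ costs at most as much as $x$ against every opponent in the support of
$\bm q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix the random choices of the algorithm, and stop it if it tries to exceed either budget.
Consider an \emph{ideal run} in which the $t$-th RBRO call, and the payoff queries between this
call and the next, are answered in $G_t$. Queries before the first call are answered in $G_0$.
Everything up to and including the input of call $t+1$ is then determined by the common routes
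and the keys with numbers at most $t$. We claim that the following hold with probability
$1-o(1)$.
\begin{enumerate}
\item All lists are rich.
\item For every $t$, the perturbation in call $t+1$ exposes no node with number greater than
$t+1$.
\item For every $t$, the answer to call $t$, and every policy named after it and before the
answer to call $t+1$, has the same main path in $G$ and $G_t$.
\end{enumerate}
The first item is Lemma~\ref{l:rich}. By Lemma~\ref{l:expose}, the second fails with probability
at most $4^ke^{-\Omega(k^{3/2})}$. For the third, the main path of such a policy in $G_t$ is
independent of the remaining keys and tests at most $k$ of their nodes. By
Lemma~\ref{l:hoeffding}, each test would succeed in $G$ with probability at most $e^{-w/8}$. So
the third item fails with probability at most $(2^{k^5}+2^k)ke^{-w/8}$.

Assume the three items. Then all payoff queries are answered correctly for $G$. Let $x^*$ be the
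answer to call $t+1$. It is optimal in $G_{t+1}$ and has the same cost and index in $G$. By
Lemma~\ref{l:replace}, it is also optimal in $G$. An optimal policy preceding $x^*$ in the
tie-breaking order of $G$ would have index at most $t+1$. It would thus be optimal and precede
$x^*$ in $G_{t+1}$ as well, which is impossible. Hence the ideal run coincides with the real run
on $G$.

After at most $2^k-2$ calls, all policies in the output have index less than $2^k-1$. The game is
symmetric, so by Lemma~\ref{l:rich} each player has a policy that beats all of them. The gap of
the output is $1$.
\end{proof}

\section{Conclusions}

For memoryless policies, perturbing the rewards of the responding player's observation-action
pairs always overcomes the $\sqrt n$ barrier, but in the black-box model it cannot give a running
time polynomial in $\log n$. The obstacle is the set of policy entries that the play does not
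reach. It disappears if one may also change the dynamics. Replacing the game, with probability
$1/2$, by a single step with uniformly random observations and loss $0$ only halves $\M$, and
then Proposition~\ref{p:cover} applies with $\rho=1/(2d)$.

Two questions remain open. The exponent of $\log n$ is $1/14$ in our lower bound and $1/2+o(1)$
in our upper bound. We also do not know whether heavy-tailed or adaptive perturbations of all
transitions give an efficient oracle algorithm for POSGs with few hidden states. Neither
Theorem~\ref{th:iid} nor Theorem~\ref{th:lower} excludes this.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{p:cover}]
Put $\sigma=\varepsilon/(8H)$ and assume $\varepsilon\le1$. Terminal states are not perturbed, so
$\M\le\M_z\le\M+\varepsilon/8\le2$. Let $F_t^z(x)=\sum_{\tau\le t}\M_z(x,y_\tau)$. The first
policies are arbitrary. For $t\ge2$, the policy $x_t$ minimizes $F_{t-1}^z$ for a fresh $z$.

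For a pair $(o,a)$, consider
\[
\min_{x(o)=a}F_{t-1}^z(x)-\min_{x(o)\ne a}F_{t-1}^z(x).
\]
The second minimum does not depend on $z(o,a)$, and the first increases in $z(o,a)$ at rate at
least $\rho(t-1)$. So the difference lies in $[-2,2]$ with probability at most
$4/(\sigma\rho(t-1))$. If this happens for no pair, then $x_t$ is better than every other policy
by more than $2$, and it also minimizes $F_t^z$. In that case,
\[
\M(x_t,y_t)\le\M_z(x_t,y_t)=\min F_t^z-\min F_{t-1}^z.
\]
The right-hand side is always nonnegative. Moreover, $z$ is independent of $y_1,\ldots,y_t$ and
has the same distribution in every iteration. Taking expectations and telescoping gives
\[
E\Big[\sum_{t=1}^T\M(x_t,y_t)-\min_x\sum_{t=1}^T\M(x,y_t)\Big]
\le\frac{\varepsilon T}8+1+\frac{4dA(1+\ln T)}{\sigma\rho}.
\]
This is at most $\varepsilon T/4$ for some $T=\widetilde O(dAH/(\rho\varepsilon^2))$. The same
holds for the column player. So the expected gap is at most $\varepsilon/2$, and Markov's
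inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dec}]
Choose $\dec$ uniformly at random. A subcube of dimension $w/8$ misses a given message with
probability at most $\exp(-2^{w/8}/K)$. There are at most $3^w$ subcubes and $K=2^{o(w)}$
messages. For large $k$, the union bound is less than $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rich}]
Each list consists of $N$ independent uniform terms. Fix $\varphi$, the forbidden cells, and the
preferred actions. A random term violates one of the three requirements with probability at most
$\eta+4kw/m+e^{-w/8}\le1/2$. So the whole list fails with probability at most $2^{-N}$.
Typicality depends only on the weak ordering of the $2mw$ values of $\varphi$. Hence there are at
most $(2mw)^{2mw}4^{mw}$ distinct requirements, and there are fewer than $2^{k+1}$ lists. As
$N=(mw)^2$, the union bound is $o(1)$.

Now suppose that all lists are rich. In each stage $l$, choose one term from the entry list of
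the node $1^l$ and one from the exam list of each node $1^j$ with $j<l$, so that no two share a
cell. In stage $1$, take the first entry term. Write their actions into a policy and use plans
without switches. By Lemma~\ref{l:dec}, changing at most $w/8$ actions of each entry term sends
the required messages. The policy then enters all nodes $1^l$ and passes all its exams. Against a
policy of smaller index, the outcome is decided at the first bit $0$ of that policy, where ours
gets grade $2$ and wins.
\end{proof}

\end{document}
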